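# The Ideal Observer for a Coherent Dot in Brownian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in the limit of high dot density, how well any observer can detect one coherently moving dot among identical dots that perform random walks. The dots move on the planar lattice and only their unlabeled positions are seen. The distractors are Poisson with density $\lambda$ and persist from frame to frame. The target starts at a known point, and its velocity is a Markov chain with positive transitions on a finite set. It has the same one-step law as the distractors but a different space-time power spectrum. Let $T$ be the number of frames and $\tau=c\log T/\lambda^2$, with an explicit constant $c$. As $\lambda\to\infty$, the ideal observer has $d'^2=-\log(1-\tau)$ for $\tau<1$ and vanishing error for $\tau\ge1$. For $\tau<1$ a locally connected recurrent network comes arbitrarily close to this performance, while the best quadratic (motion-energy) statistic has $d'^2=\tau$. If the beginning of the sequence is hidden, there are stimuli on which the network's error tends to zero although all polynomial statistics of any fixed degree have $d'\to0$.

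## 1 Introduction

A dot that keeps its direction can be picked out from a field of dots that change theirs at random, although no single step distinguishes it (Watamaniuk *et al.* 1995). The ability survives an occlusion (Watamaniuk and McKee 1995), and a standard model built from local motion-energy units underestimates it (Verghese *et al.* 1999). Burgi, Yuille and Grzywacz (2000) explained it by a recurrent network that alternates prediction with a multiplicative measurement stage. They obtained the network by approximating the Bayesian filter with marginal distributions, and tested it by simulation. Their work leaves three questions open. How well can the task be done at all? Does a network of this kind lose information? Could a detector of bounded order do equally well?

Ideal observers for correspondence noise have been derived for displays in which many dots share one displacement (Barlow and Tripathy 1997; Lu and Yuille 2005). Detection of a single path has been analyzed in independent noise (Yuille and Coughlan 2000; Arias-Castro *et al.* 2008; Chatterjee and Zeitouni 2018). There the likelihood ratio is the partition function of a directed polymer (Kim and Lamacraft 2024; McCulloch and Nahum 2026). The closest mathematical result is due to Caravenna, Sun and Zygouras (2017). For a planar polymer in independent noise of variance of order $1/\log T$, they proved that the partition function is asymptotically log-normal below a critical value and vanishes above it. Polymers in a Poisson field of walks have been studied on the line (Shen *et al.* 2020).

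These results do not cover the psychophysical stimulus, for three reasons. The distractors persist, so the noise has long-range correlations. The correspondence between frames is unknown. Finally, the target is camouflaged, so the first-order signal on which those theories rest cancels.

This paper answers the three questions for a lattice version of the stimulus, in which the frames $T^a,\dots,T$ are visible and $0\le a<1$. We show that a prediction-and-multiplication network computes the exact likelihood ratio at every density, provided its input is the two-frame correspondence probability. At high density we find

$$
d'^2_{\rm ideal}\to\log\frac{1-a\tau}{1-\tau}\quad(\tau<1),\qquad d'^2_{\rm energy}\to(1-a)\tau,
$$

where $\tau$ is an explicit multiple of $\log T/\lambda^2$. The ideal observer's error vanishes for $\tau\ge1$. For $\tau<1$, strictly local measurements suffice to approach its performance. Taking $a$ and $\tau$ close to one separates the network from polynomial detectors of every fixed degree. The form of the first limit is that of Caravenna, Sun and Zygouras. What is new is that it governs the unlabeled, persistent stimulus, together with the scale $\lambda^2$, the constant, and the comparison of detectors.

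Section 2 defines the stimulus and proves that the network is exact. Section 3 introduces the operators that determine $\tau$, and Section 4 gives the local network. Section 5 states the main estimates, Section 6 gives the results, and Section 7 discusses their scope. The longer proofs are in the Appendix.

## 2 The Theoretical Framework

### 2.1 Background

Let $V\subset\mathbb Z^2$ be a finite set of velocities whose differences generate $\mathbb Z^2$, and let $p$ be a strictly positive probability on $V$. The six unit steps of a hexagonal lattice are an example.

At time zero the sites hold independent Poisson($\lambda$) numbers of *distractors*. Each then performs an independent random walk with step law $p$. The occupation numbers at any one time remain independent Poisson($\lambda$) variables.

The *target* has state $z_t=(X_t,v_t)$, with $X_0=0$ and $X_{t+1}=X_t+v_t$. Its velocity is a stationary Markov chain with a strictly positive transition matrix $Q$ satisfying $pQ=p$. Each of its steps therefore has the law of a distractor's step. We write $\mathbf P,\mathbf E$ for the law of the target's path, and $\mathbf E^{\otimes2}$ for the average over two independent paths $z,z'$.

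The observer sees the numbers of dots $\eta_t(x)$ for $T_0\le t\le T$. Earlier frames are occluded, and $T_0=0$ is allowed. Put $I=\{T_0,\dots,T-1\}$. The target is absent under $\mathbb P_0$ and present under $\mathbb P_1$, and $\mathbb E$ means $\mathbb E_0$.

The ideal observer thresholds the likelihood ratio $\Lambda$ of the frames. With equal priors its error is $\frac12\mathbb E\min(1,\Lambda)$. The sensitivity of a statistic $F$ is

$$
d'(F)=|\mathbb E_1F-\mathbb E_0F|\big/\sqrt{\operatorname{Var}_0F}.
$$

### 2.2 Prediction and Estimation Equations

The network has one cell for each position and velocity. Given an input field $\zeta_t(x,v)$, it multiplies its activity by $1+\zeta_t$ and then predicts:

$$
\alpha_{t+1}(y,v')=\sum_{v}Q(v,v')\,\bigl(1+\zeta_t(y-v,v)\bigr)\,\alpha_t(y-v,v).\tag{1}
$$

If $\alpha_{T_0}$ is the law of $z_{T_0}$, the total activity at time $T$ is

$$
Z(\zeta)=\mathbf E\prod_{t\in I}\bigl(1+\zeta_t(z_t)\bigr).
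$$

### 2.3 Exactness of the Marginalization

We construct $\mathbb P_0$ from $\eta_{T_0}$ and independent *instructions* $\omega_t(x,i)$, $i\ge1$, each with law $p$. The dots at $(t,x)$ use the first $\eta_t(x)$ instructions as their velocities. Let $\mathcal F_t$ be generated by $\eta_{T_0}$ and the instructions before time $t$. Put

$$
\xi^{(n)}_t(x,v)=\frac1n\sum_{i\le n}\Bigl(\frac{1\{\omega_t(x,i)=v\}}{p(v)}-1\Bigr).
$$

**Lemma 1.** *Let $n_t(x)$ be a function of $\eta_t$ with $1\le n_t(x)\le\max(1,\eta_t(x))$. Let $O_t$ be a function of $(\eta_t,\omega_t)$ that determines $\eta_t$ and $\eta_{t+1}$, and put $\zeta_t(x,v)=\mathbb E[\xi_t^{(n_t(x))}(x,v)\mid O_t]$. Given the target's path, the likelihood ratio of the frames is*

$$
\mathbb E\Bigl[\frac{\eta_{T_0}(X_{T_0})}{\lambda}\prod_{t\in I}(1+\zeta_t(z_t))\Bigm|\text{frames}\Bigr].
$$

*Proof.* Add one dot at $(T_0,X_{T_0})$. At each time $t$, choose one of the first $n_t(X_t)$ instructions at $X_t$ uniformly and overwrite it with $v_t$. One dot then follows the path, while the others take independent steps with law $p$. The frames thus have the required law. The density of this construction with respect to $\mathbb P_0$ is

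$$
\lambda^{-1}\eta_{T_0}(X_{T_0})\prod_t\bigl(1+\xi_t^{(n_t(X_t))}(z_t)\bigr).
$$

Given $\mathcal F_t$, the law of $(\eta_t,\omega_t)$ depends only on $\eta_t$, which is determined both by $O_{t-1}$ and by $O_t$. Testing against products of functions of the $O_t$, from the last time backward, shows that conditioning on all the $O_t$ replaces each factor by $1+\zeta_t(z_t)$. Now condition on the frames. ∎

Let $\phi_t(x,v)$ be the $\mathbb P_0$-probability, given $\eta_t$ and $\eta_{t+1}$, that a randomly chosen dot at $x$ moves by $v$. At an empty site put $\phi_t(x,v)=p(v)$.

**Theorem 1.** *For any $\lambda,T_0,T$, run (1) with $1+\zeta_t=\phi_t/p$ and $\alpha_{T_0}(x,v)=\mathbf P(z_{T_0}=(x,v))\,\eta_{T_0}(x)/\lambda$. Then $\Lambda=\sum_z\alpha_T(z)$. Under $\mathbb P_1$, the posterior of $z_t$ given the visible frames up to time $t$ is proportional to $\alpha_t$.*

*Proof.* Take $n_t=\max(1,\eta_t)$ and $O_t=(\eta_t,\eta_{t+1})$ in Lemma 1, and sum over paths. ∎

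As in Burgi *et al.* (2000), the input is a normalized distribution over velocities at each position. Unlike theirs, this network does not normalize each column of cells, because the column totals carry the evidence about position. The exact $\phi_t$ still involves all matchings of two frames. Section 4 removes this difficulty.

## 3 The Model

### 3.1 Likelihood Function

Let $\mathcal H$ be the space of functions of $z=(x,v)$ with inner product $\langle f,g\rangle=\sum_{x,v}p(v)f g$. Kernels of operators are taken with respect to this weight. Let $J$ be the projection that subtracts the mean over $v$ at each site. Its kernel is

$$
J(z,z')=1\{x=x'\}\bigl(1\{v=v'\}/p(v)-1\bigr),
$$

and $\xi_t^{(n)}$ has covariance $J/n$.

Let $N_t(x,v)$ count the dots that leave $x$ with velocity $v$, and put $\bar N_t=N_t/p-\eta_t$. With $\psi_y(x,v)=1\{x+v=y\}-p(y-x)$ we have

$$
\langle\psi_y,\bar N_t\rangle=\eta_{t+1}(y)-\sum_vp(v)\eta_t(y-v).\tag{2}
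$$

This is the error made in predicting pixel $y$ from the preceding frame. Let $\Pi$ be the projection onto the closed span of the $\psi_y$.

We bracket $\Pi$ by local operators. Tile the lattice with $R\times R$ boxes, and call $y$ *interior* to a box $b$ if $y-V\subset b$. Define:

* $\Pi^-$, the projection onto the span of the $\psi_y$ with $y$ interior to some box;
* $\Pi^+$, the projection onto the span of all functions $1_b\psi_y$.

Then $\Pi^-\le\Pi\le\Pi^+\le J$. A *box kernel* is a kernel that vanishes unless $x,x'$ lie in one box and is invariant under shifts by $R\mathbb Z^2$. The kernels of $J$ and $\Pi^\pm$ are box kernels.

### 3.2 Prior Function

Let $A$ be the transition matrix of $z_t$. It is a contraction on $\mathcal H$, with Fourier symbol $\hat A(k)=\operatorname{diag}(e^{ik\cdot v})Q$.

Since $Q>0$ and $V-V$ generates the lattice, the absolute row sums of $\hat A(k)^2$ are at most $1-c|k|^2$ on $[-\pi,\pi]^2$. Near $k=0$ the leading eigenvalue is simple and equals $\exp(ik\cdot\bar v-\frac12k\cdot\Sigma k+O(|k|^3))$. Here $\bar v$ is the mean velocity and $\Sigma=\lim\operatorname{Cov}(X_n)/n$ is positive definite. The eigenprojection is $1\otimes p+O(|k|)$.

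Let $g_n$ be the $\mathcal N(n\bar v,n\Sigma)$ density. The symbol $\hat A(k)^n$ differs from that of $g_n\,1\otimes p$ by at most $C(|k|+n|k|^3)e^{-cn|k|^2}+Ce^{-cn}$. Plancherel's identity gives

$$
A^n((x,v),(y,v'))=p(v')g_n(y-x)+r_n(y-x;v,v'),\qquad\sum_yr_n(y;v,v')^2\le Cn^{-2}.\tag{3}
$$

Note that $\int g_n^2=c_0/n$, where $c_0=1/(4\pi\sqrt{\det\Sigma})$.

### 3.3 The Order Parameter

Put $\hat p(k)=\sum_vp(v)e^{ik\cdot v}$ and $f_n(k)=\mathbf Ee^{ik\cdot X_n}$, with $f_{-n}=\overline{f_n}$. For $k\ne0$, the space-time power spectra of the target and of a distractor are

$$
S_1(k,\nu)=\sum_{n\in\mathbb Z}f_n(k)e^{-in\nu},\qquad S_0(k,\nu)=\frac{1-|\hat p(k)|^2}{|1-\hat p(k)e^{-i\nu}|^2}.
$$

Define

$$
\kappa=\frac12\int_{[-\pi,\pi]^3}\Bigl(\frac{S_1}{S_0}-1\Bigr)^2\frac{dk\,d\nu}{(2\pi)^3},\qquad
\tau_{\lambda,T}=\frac{\kappa\,\log T}{4\pi\lambda^2\sqrt{\det\Sigma}}.\tag{4}
$$

**We assume $\kappa>0$ throughout.** This holds whenever the two-step displacement of the target differs in law from that of a distractor. An example is a target that keeps its velocity with probability $\beta\in(0,1)$ and otherwise redraws it from $p$.

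The *high-density limit* is

$$
\lambda\to\infty,\qquad\tau_{\lambda,T}\to\tau\in(0,\infty),\qquad\frac{\log(1+T_0)}{\log T}\to a\in[0,1).\tag{5}
$$

Let $\operatorname{Tr}$ be the trace per site of a periodic operator. For a bounded, periodic, positive semidefinite $M=JMJ$, put

$$
\kappa(M)=\sum_{n\ge1}\operatorname{Tr}(MA^nMA^{*n}),\qquad\tau_M=\tau\,\kappa(M)/\kappa,\qquad\tau^\pm=\tau_{\Pi^\pm}.
$$

The Gaussian term of (3) annihilates the range of $J$, so the $n$th summand is $O(n^{-2})$. Hence $\kappa(M)$ is finite, increasing in $M$, and continuous on box kernels.

**Lemma 2.** *$\kappa(\Pi)=\kappa$. Moreover $\tau^-\le\tau\le\tau^+$, and $\tau^\pm\to\tau$ as $R\to\infty$.*

## 4 The Implementation

Let $m=\lfloor\lambda-\lambda^{3/4}\rfloor$. A box is *regular* at time $t$ if each of its sites holds between $m$ and $\lambda+\lambda^{3/4}$ dots. The *local network* is (1), started from the law of $z_{T_0}$, with input

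$$
\zeta^{\rm loc}_t=\lambda^{-1}\Pi^-\bar N_t\ \text{ on regular boxes},\qquad\zeta^{\rm loc}_t=0\ \text{ elsewhere}.
$$

By (2), the input in a regular box is a fixed linear combination of the pixel prediction errors at its interior points. It is computed from two frames in a bounded neighborhood, and no dots are matched. The network reports a target when $Z(\zeta^{\rm loc})>1$.

## 5 Methods

We compare the local network with an observer who is given extra information. Fix $R$ and work in the limit (5). The constants $c,C$ do not depend on $\lambda$ or $T$.

The *landing counts* of a box at time $t$ record, for each $y$, how many of the first $m$ instructions at the sites of the box point to $y$. On each box define

$$
\chi_t=\mathbb E[\xi_t^{(m)}\mid\text{landing counts of the box}],\qquad\zeta^0_t=\Pi^-\xi^{(m)}_t=\Pi^-\chi_t.
$$

Both fields are independent over times and boxes. Also $J\chi_t=\chi_t$ and $0\le1+\chi_t\le1/\min p$.

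Call a box *sparse* if one of its sites holds fewer than $m$ dots. Let $\tilde\chi_t$ equal $\xi_t^{(1)}$ on sparse boxes and $\chi_t$ elsewhere. Apply Lemma 1 with $n_t=1$ on sparse boxes and $n_t=m$ elsewhere. Let $O_t$ reveal $\eta_t$, all instructions in sparse boxes, and, in the other boxes, the landing counts and the instructions beyond the $m$th. Each path weight has conditional mean one given $\eta_{T_0}$, so

$$
\mathbb E\bigl|\Lambda-\mathbb E[Z(\tilde\chi)\mid\text{frames}]\bigr|\le\mathbb E|\eta_{T_0}(0)/\lambda-1|\le\lambda^{-1/2}.\tag{6}
$$

We shall pass from $\tilde\chi$ to $\chi$, then to $\zeta^0$, and then to $\zeta^{\rm loc}$. Three lemmas are needed.

**Lemma 3.** *The covariance of $\chi_t$ satisfies $\lambda\operatorname{Cov}(\chi_t)\to\Pi^+$.*

**Lemma 4.** *Let $\Gamma=\Gamma_\lambda$ be box kernels with $\lambda\Gamma\to M$, where $M=JMJ$ is positive semidefinite. Suppose that $\sum_{z,z'\in b}p(v)p(v')\Gamma(z,z')=o(\lambda^{-2})$. Let $I'\subset[0,T)$ be a union of a fixed number of intervals, converging on the scale $\log(1+t)/\log T$ to $\mathcal I\subset[0,1]$. Expand*

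$$
\mathbf E^{\otimes2}\prod_{t\in I'}\bigl(1+\Gamma(z_t,z_t')\bigr)
$$

*in powers of $\Gamma$. The terms of odd order tend to zero. The term of order $2j$ tends to $\tau_M^{\,j}\,m_j(\mathcal I)$, where*

$$
m_j(\mathcal I)=\operatorname{Leb}\{u\in[0,1]^j:\max(u_1,\dots,u_i)\in\mathcal I\text{ for all }i\le j\}.
$$

*If $\tau_M<1$, the whole expression tends to $\sum_{j\ge0}\tau_M^{\,j}m_j(\mathcal I)$.*

For $j\ge1$ we have $m_j([a_1,a_2])=(a_2-a_1)a_2^{j-1}$. When $I'=I$, the limit is therefore $\Theta(\tau_M)$, where

$$
\Theta(s)=\frac{1-as}{1-s}.
$$

**Lemma 5.** *Let $(\zeta,M)$ be $(\chi,\Pi^+)$ or $(\zeta^0,\Pi^-)$, and let $\varepsilon>0$. Let $G$ be a centered Gaussian field, independent over time, with covariance $(M+\varepsilon J)/\lambda$. There is $q\in(2,3)$ such that, for large $\lambda$,*

$$
\|F(\zeta)\|_q\le\|F(G)\|_2
$$

*for every $F$ that depends on finitely many space-time boxes and is affine in the values on each of them.*

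These lemmas lead to the three main estimates.

**Proposition 6.** *If $\tau^+<1$, then $\log Z(\chi)$ converges in law to $\mathcal N(-s^2/2,s^2)$ with $s^2=\log\Theta(\tau^+)$.*

**Proposition 7.** *If $\tau^+<1$, then $\mathbb E|Z(\tilde\chi)-Z(\chi)|\to0$.*

**Proposition 8.** *If $\tau^-<1$, then $\mathbb E\,(Z(\zeta^{\rm loc})-Z(\zeta^0))^2\to0$.*

Proposition 7 is where the persistence of the distractors must be controlled. Because $T$ is exponential in $\lambda^2$, sparse boxes do occur along the target's path, and they come in long runs.

## 6 Results

### 6.1 Outlier Detection

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.**

*(i) In the limit (5) with $\tau<1$, put*

$$
\sigma^2=\log\frac{1-a\tau}{1-\tau}.
$$

*Then $\log\Lambda$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ under $\mathbb P_0$ and to $\mathcal N(\sigma^2/2,\sigma^2)$ under $\mathbb P_1$. The ideal observer's error tends to $\Phi(-\sigma/2)$.*

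*(ii) In the same limit, for every $\varepsilon>0$ there is a box size $R$, independent of $\lambda$ and $T$, for which $\limsup\mathbb E|\Lambda-Z(\zeta^{\rm loc})|\le\varepsilon$. The limiting error of the local network then exceeds the ideal error by at most $\varepsilon/2$.*

*(iii) Suppose $T\to\infty$, $\log(1+T_0)/\log T\to a<1$ and $\liminf\tau_{\lambda,T}\ge1$. Then the ideal error tends to zero. Here $\lambda$ may be fixed or may vary.*

In (i) the two limiting Gaussians are $\sigma$ standard deviations apart, so $d'_{\rm ideal}=\sigma$. In a two-interval experiment the fraction of correct responses tends to $\Phi(\sigma/\sqrt2)$.

*Proof.* By Lemma 2 we may take $R$ so large that $\tau^+<1$. The field $\zeta^0$ is a function of the landing counts, so its covariance with $\chi$ equals its own covariance, $\Pi^-/m$. Expanding in pairs of paths gives $\mathbb E[Z(\chi)Z(\zeta^0)]=\mathbb EZ(\zeta^0)^2$. Lemmas 3 and 4 now give

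$$
\mathbb E\,(Z(\chi)-Z(\zeta^0))^2\to\Theta(\tau^+)-\Theta(\tau^-)=:\varepsilon_R^2 ,
$$

and $\varepsilon_R\to0$ as $R\to\infty$. By Propositions 7 and 8,

$$
\limsup\mathbb E|Z(\tilde\chi)-Z(\zeta^{\rm loc})|\le\varepsilon_R .
$$

Since $Z(\zeta^{\rm loc})$ is a function of the frames, conditioning and (6) yield

$$
\limsup\mathbb E|\Lambda-Z(\zeta^{\rm loc})|\le\varepsilon_R,\qquad\limsup\mathbb E|\Lambda-Z(\chi)|\le2\varepsilon_R .
$$

The excess error of a test is $\frac12\mathbb E|\Lambda-1|$ restricted to the event that it disagrees with the ideal test. For the local network this is at most $\frac12\mathbb E|\Lambda-Z(\zeta^{\rm loc})|$, which proves (ii).

Proposition 6, followed by $R\to\infty$, gives the limit law under $\mathbb P_0$. The limit of $\Lambda$ has mean one, so the $\Lambda$ are uniformly integrable. Tilting by $\Lambda$ gives the law under $\mathbb P_1$, and the error formula follows. This proves (i).

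For (iii), fix $\tau'<1$ and define $\lambda'$ by $\tau_{\lambda',T}=\tau'$. Then $\lambda'\to\infty$, and eventually $\lambda'\ge\lambda$. The observer can superimpose simulated distractors of density $\lambda'-\lambda$ and apply (i). The error is at most $\Phi(-\frac12\sqrt{\log\Theta(\tau')})+o(1)$. Let $\tau'\uparrow1$. ∎

### 6.2 Motion-Energy Detectors

Let $d'_D$ be the supremum of $d'(F)$ over nonconstant polynomials $F$ of degree at most $D$ in finitely many visible pixel values. Degree two includes every linearly pooled bank of motion-energy or Reichardt detectors, whatever the sizes of its receptive fields.

**Theorem 3.** *In the limit (5), for any $\tau\in(0,\infty)$,*

$$
(d'_2)^2\to(1-a)\tau,\qquad\limsup\,(d'_D)^2\le(1-a)\sum_{j=1}^{\lfloor D/2\rfloor}\tau_J^{\,j}\quad\text{for each fixed }D .
$$

The proof is in Appendix A.8. For $a=0$ and $\tau<1$, Theorems 2 and 3 give a limiting relation with no free parameter:

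$$
d'^2_{\rm ideal}=-\log\bigl(1-d'^2_{\rm energy}\bigr).
$$

At $\tau=1$, where the ideal error vanishes, the best motion-energy detector has $d'=1$.

### 6.3 Occlusion

An initial occlusion does not move the ideal observer's threshold from $\tau=1$. For polynomial detectors, however, it multiplies the bound on $d'^2$ by $1-a$.

**Corollary 4.** *For any $V,p,Q$ as above there is a sequence $(\lambda,T_0,T,R)$ along which the error of the local network tends to zero, while $d'_D\to0$ for every fixed $D$.*

*Proof.* Take $a=1-\varepsilon$ and $\tau=1-\varepsilon^2$. Then $\sigma^2=\log(1+(1-\varepsilon^2)/\varepsilon)$, which diverges as $\varepsilon\to0$. Theorem 3 gives $\limsup(d'_D)^2\le C_D\varepsilon$. Apply Theorem 2(ii) and take a diagonal sequence. ∎

## 7 Discussion

For this stimulus, a marginal representation loses nothing. One number per position and velocity, updated by prediction and multiplication, is enough to compute the likelihood ratio. At high density even the two-frame correspondence problem can be replaced by a gated local linear filter. Repeated multiplication does matter. A circuit of sums and products with bounded multiplicative depth computes a polynomial of bounded degree, and Corollary 4 applies to it.

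The threshold is $\log T\sim4\pi\sqrt{\det\Sigma}\,\lambda^2/\kappa$. The square of the density appears because the target's one-step statistics match those of the noise. Evidence comes only from pairs of measurements taken a few frames apart, and the ideal observer chains such pairs across all time scales. The same cancellation is familiar from weak planar potentials with zero integral (Simon 1976).

The results have limits. They concern a lattice, finitely many velocities and a known starting point. The durations in (5) are asymptotic and far exceed those of laboratory trials. Theorem 3 bounds $d'$ for polynomials and does not cover non-polynomial pooling, such as a maximum over detectors. We have not analyzed the column-normalized network that Burgi *et al.* simulated. Nor have we determined how accurately the target can be tracked above the threshold.

## Appendix

### A.1 Proof of Lemma 2

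At frequency $k\ne0$, $\Pi$ projects onto $\gamma_k(v)=e^{ik\cdot v}-\hat p(k)$, whose squared norm is $1-|\hat p|^2$. Stationarity of the velocities gives, for $n\ge1$,

$$
\langle\gamma_k,\hat A(k)^n\gamma_k\rangle=(1+|\hat p|^2)f_n-\hat pf_{n-1}-\overline{\hat p}f_{n+1}.
$$

After division by $1-|\hat p|^2$, this is the coefficient of $e^{-in\nu}$ in the real function $S_1/S_0$. The constant coefficient is one. Parseval's identity gives $\kappa(\Pi)=\kappa$, and monotonicity gives $\tau^-\le\tau\le\tau^+$.

In a box $b$, the ranks of $\Pi^+$ and $\Pi^-$ differ by at most the number of points of $b+V$ that are not interior to $b$. This number is $O(R)$. Hence $\operatorname{Tr}(\Pi^\pm-\Pi)^2\le\operatorname{Tr}(\Pi^+-\Pi^-)=O(1/R)$. Since $A$ is a contraction, each summand of $\kappa(\Pi^\pm)$ converges to the corresponding summand of $\kappa(\Pi)$. The summands of $\kappa(J)$ dominate them. ∎

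### A.2 Proof of Lemma 3

This is a conditional limit theorem of a classical kind (Holst 1981). The landing counts of a box form a sum $Y=\sum_{i\le m}Y_i$ of independent, identically distributed, bounded lattice vectors. The field $\Pi^+\xi^{(m)}$ is an affine function of $Y$ and has covariance $\Pi^+/m$.

Let $f=Jf$ be supported in the box and orthogonal to the range of $\Pi^+$. Then $U=m\langle f,\xi^{(m)}\rangle=\sum_{i\le m}U_i$, where $U_i$ is centered and uncorrelated with $Y_i$. It suffices to show that $\mathbb E\,\mathbb E[U\mid Y]^2=o(m)$.

Choose affine coordinates in which the differences of the support of $Y_1$ generate $\mathbb Z^d$. On $[-\pi,\pi]^d$ we have $|\mathbb Ee^{ik\cdot Y_1}|\le e^{-c|k|^2}$ and $|\mathbb EU_1e^{ik\cdot Y_1}|\le C|k|^2$. Fourier inversion gives

$$
|\mathbb E[U;Y=y]|\le Cm\int|k|^2e^{-c(m-1)|k|^2}dk\le Cm^{-d/2}.
$$

For fixed $L$ and large $m$, the lattice local limit theorem gives $\mathbb P(Y=y)\ge c_Lm^{-d/2}$ when $|y-\mathbb EY|\le L\sqrt m$. So $|\mathbb E[U\mid Y]|\le C_L$ on that region. Its complement contributes at most $\|U\|_4^2\,\mathbb P(|Y-\mathbb EY|>L\sqrt m)^{1/2}\le Cm/L$. Let $m\to\infty$ and then $L\to\infty$. ∎

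### A.3 Proof of Lemma 4

Let $\mathcal E$ be the finite set of pairs $e=(z,z')$ lying in one box, taken modulo $R\mathbb Z^2$. Let $U_n(e,e')$ be the probability that two independent paths started from $e$ form the pair $e'$ after $n$ steps. Let $\pi$ be the row vector $\pi(e)=p(v)p(v')$, let $\pi_0$ be the law of $(z_0,z_0')$, and regard $\Gamma$ and $M$ as diagonal matrices on $\mathcal E$. The term of order $k$ is

$$
\sum_{t_1<\dots<t_k\in I'}\pi_0U_{t_1}\Gamma U_{t_2-t_1}\Gamma\cdots U_{t_k-t_{k-1}}\Gamma\mathbf 1 .
$$

By (3), the Cauchy–Schwarz inequality and a Riemann sum over $R\mathbb Z^2$,

$$
U_n=u_n\mathbf 1\pi+Y_n,\qquad u_n=\frac{c_0}{R^2n},\qquad\|Y_n\|\le Cn^{-3/2}\quad(n\ge1).
$$

Put $u_0=0$ and $Y_0=\mathrm{Id}$. Expand each link $U_n$ into its *long* part $u_n\mathbf 1\pi$ and its remainder $Y_n$. The long links cut each product into scalar factors.

The factor before the first long link is either one or contains a $\Gamma$. Those containing a $\Gamma$ have total absolute weight $O(1/\lambda)$, uniformly in $\pi_0$. Each later factor is a *cluster* $\pi\Gamma Y_{n_1}\Gamma\cdots Y_{n_i}\Gamma\mathbf 1$, with $i\ge0$. There are three cases.

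* For $i=0$ the weight is $\pi\Gamma\mathbf 1=o(\lambda^{-2})$, by hypothesis.
* The clusters with $i\ge2$ have total absolute weight $O(\lambda^{-3})$.
* For $i=1$, the sequence $\lambda^2\pi\Gamma Y_n\Gamma\mathbf 1$, $n\ge1$, converges in $\ell^1$. Since $\pi M\mathbf 1=0$, its limit is
$$
\pi MU_nM\mathbf 1=R^2\operatorname{Tr}(MA^nMA^{*n})\ge0 .
$$

Now $\sum_{n<T}u_n\sim c_0R^{-2}\log T$. A long link and the cluster after it therefore have total absolute weight at most $\tau_M+o(1)$. The terms with $j$ long links have total absolute weight at most

$$
(1+O(1/\lambda))\,(\tau_M+o(1))^j.\tag{7}
$$

In the limit, only the terms with initial factor one and with $i=1$ in every cluster survive. These have order $2j$, and their cluster lengths are tight.

Under the normalized weights $u_n$, the numbers $\log n_i/\log T$ associated with the $j$ long links become independent and uniform on $[0,1]$. On the same scale, the time of the $i$th cluster is the maximum of the first $i$ of these numbers. The constraint that all times lie in $I'$ thus contributes $m_j(\mathcal I)$. If $\tau_M<1$, then (7) allows summation over $j$. ∎

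### A.4 Proof of Lemma 5

This is the usual tensorization of hypercontractivity (Mossel *et al.* 2010; Caravenna *et al.* 2020). We first show that for every $\delta>0$ there is $q\in(2,3)$ such that, for all real $u$ and all centered $Y$,

$$
\|u+Y\|_q^2\le u^2+\mathbb EY^2+\delta\|Y\|_4^2.\tag{8}
$$

Normalize $\|Y\|_4=1$. Uniformly for $q\in[2,3]$ we have $|1+y|^q\le1+qy+\frac12q(q-1)y^2+C|y|^3$. Hence the left side of (8) is at most $u^2+(q-1)\mathbb EY^2+C/|u|$. This proves (8) for $|u|\ge u_0(\delta)$ and $q$ close to two.

For $|u|\le u_0$, interpolation bounds the left side by $(u^2+\mathbb EY^2)^{1-s}(u_0+1)^{2s}$, where $s\to0$ as $q\downarrow2$. This bound converges uniformly to $u^2+\mathbb EY^2$, which proves (8).

For a single box, Jensen's inequality and the fourth moment of an independent sum give $\|\langle f,\zeta\rangle\|_4^2\le C\|Jf\|^2/\lambda$. We also have $\lambda\operatorname{Cov}\zeta\to M$. For small $\delta$ and large $\lambda$, (8) therefore gives

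$$
\|u+\langle f,\zeta\rangle\|_q^2\le u^2+\sum_j\langle f,f_j\rangle^2,
$$

where $\sum_jf_j\otimes f_j=(M+\varepsilon J)/\lambda$ on the box.

Write $F=F_0+\langle F_1,\zeta\rangle$, separating one box, and condition on the others. Minkowski's inequality in $L^{q/2}$ gives

$$
\|F\|_q^2\le\|F_0\|_q^2+\sum_j\|\langle F_1,f_j\rangle\|_q^2.
$$

For $G$ and the $L^2$ norm the same relation holds with equality. Induction on the number of boxes completes the proof. ∎

### A.5 Proof of Proposition 6

We follow the decomposition into time scales of Cosco and Donadini (2024). Write $Z_{I'}$ for $Z(\chi)$ with the product restricted to $I'$. Put $a_i=a+(1-a)i/n$, take $0<\delta<(1-a)/n$, and let $I_i=[T^{a_{i-1}+\delta},T^{a_i})$ for $1\le i\le n$.

*Removing the gaps.* The variable $Z_{\cup I_i}$ is a conditional expectation of $Z_I$. Removing the gaps changes $m_j$ by at most $jn\delta$. Lemma 4 therefore gives $\limsup\mathbb E(Z_I-Z_{\cup I_i})^2\le Cn\delta$.

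*Factorization.* Suppose $I'\subset[0,s)$, $I''\subset[s',T)$ and $s'/s\to\infty$. Let $W(z)$ be the part of $Z_{I'}$ coming from paths with $z_s=z$. Let $Z^y$ be $Z_{I''}$ for a path started in state $y$ at time $s'$. Then

$$
Z_{I'\cup I''}-Z_{I'}Z_{I''}=\sum_{z,y}W(z)\bigl(A^{s'-s}(z,y)-\mathbf P(z_{s'}=y)\bigr)Z^y .
$$

The variables $W(z)$ and $Z^y$ are independent and nonnegative, with means $\mathbf P(z_s=z)$ and one. The $L^1$ norm of the difference is thus at most

$$
\mathbf E\sum_y\bigl|A^{s'-s}(z_s,y)-\mathbf P(z_{s'}=y)\bigr|.
$$

By (3) and Cauchy–Schwarz on the diffusive window, both laws are close in total variation to $p(v)g_{s'}(x)$, because $X_s-s\bar v=O(\sqrt s)$ in probability. The bound tends to zero. Iterating gives $\mathbb E|Z_{\cup I_i}-\prod_iZ_{I_i}|\to0$.

*The limit.* The variables $U_i=Z_{I_i}-1$ are independent and centered. Lemma 4 gives

$$
\mathbb EU_i^2\to\frac{\tau^+(a_i-a_{i-1}-\delta)}{1-\tau^+a_i}.
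$$

Choose $\varepsilon$ with $\tau_{\Pi^++\varepsilon J}<1$. Lemmas 5 and 4 give $\limsup\mathbb E|U_i|^q\le Cn^{-q/2}$, with $q>2$ independent of $n$.

Let $n\to\infty$ slowly with $\lambda$, and take $\delta=n^{-2}$. Then

$$
\sum\mathbb EU_i^2\to\int_a^1\frac{\tau^+\,du}{1-\tau^+u}=\log\Theta(\tau^+)=s^2,\qquad\sum\mathbb E|U_i|^q\to0 .
$$

By Lyapunov's theorem, $\sum U_i$ converges in law to $\mathcal N(0,s^2)$. The same moment bound gives $\max|U_i|\to0$ and $\sum U_i^2\to s^2$ in probability. Expanding $\sum\log(1+U_i)$ to second order finishes the proof. ∎

### A.6 Proof of Proposition 7

Fix a large constant $C_1$. Call a law $\mathbb P'$ *admissible* if it has two properties:

* $\eta_{T_0}$ has its usual law;
* given $\mathcal F_t$, the instructions $\omega_t$ have a density $\rho_t\le C_1$ with respect to their usual law, and $\rho_t$ involves only the first $m$ instructions at the sites of at most two boxes.

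All bounds below are uniform over admissible laws and over paths.

**Step 1: the cost of holes.** Fix a nonempty $B\subset I$ and sites $y_t$, $t\in B$. Put $w(B)=\max_{s\in B}\sum_{t\in B}(1+|t-s|)^{-1}$. We claim that

$$
\mathbb P'\bigl(\eta_t(y_t)<m\text{ for all }t\in B\bigr)\le\exp\bigl(-c\sqrt\lambda\,|B|/w(B)\bigr).\tag{9}
$$

We use a Laplace functional, as in the theory of moving Poisson traps (Drewitz *et al.* 2012), and show that it is stable under the change of law.

For a distractor at $(t,x)$, let $h_t(x)$ be the expectation of $e^{-\theta\ell}$, where $\ell$ counts its visits to the points $(s,y_s)$ with $s\in B$ and $s\ge t$. Put $\bar h_t(x)=\sum_vp(v)h_{t+1}(x+v)$.

Since $|\hat p(k)|\le1-c|k|^2$, the $n$-step law $p_n$ is at most $C/(1+n)$, and its differences over bounded distances are at most $C(1+n)^{-3/2}$. The expected number of visits is therefore at most $Cw(B)$. So $h_t\ge1-C\theta w(B)$, which exceeds $\frac12$ for the value of $\theta$ chosen below.

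Iterating the one-step equation for $h$ gives

$$
1-h_t(x)=(1-e^{-\theta})\sum_{s\in B,\ s\ge t}p_{s-t}(y_s-x)\,\bar h_s(y_s).
$$

Write $\delta_t=\max_{x,v,v'}|h_{t+1}(x+v)-h_{t+1}(x+v')|$. The last identity implies

$$
\sum_x(1-h_{T_0}(x))\ge\theta|B|\,(1-C\theta w(B)),\qquad\sum_t\delta_t\le C\theta|B| .
$$

The process

$$
\mathcal M_t=\exp\Bigl(-\theta\sum_{s\in B,\ s<t}\eta_s(y_s)\Bigr)\prod_xh_t(x)^{\eta_t(x)}
$$

is a $\mathbb P_0$-martingale with mean $\exp(-\lambda\sum_x(1-h_{T_0}(x)))$.

Under $\mathbb P'$ we have $\mathbb E'[\mathcal M_{t+1}\mid\mathcal F_t]=\mathcal M_t\,\mathbb E_h\rho_t$. Here $\mathbb E_h$ keeps the instructions independent, but gives each used instruction at $x$ the law $p(v)h_{t+1}(x+v)/\bar h_t(x)$. This law has relative entropy at most $C\delta_t^2$ with respect to $p$. The density $\rho_t$ is bounded and involves $O(\lambda)$ instructions, so Pinsker's inequality gives $\mathbb E_h\rho_t\le1+C\sqrt\lambda\,\delta_t$.

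By Markov's inequality, the left side of (9) is at most

$$
\exp\Bigl(\theta|B|\bigl(m-\lambda+C\lambda\theta w(B)+C\sqrt\lambda\bigr)\Bigr).
$$

Taking $\theta=c\lambda^{-1/4}/w(B)$ with $c$ small proves (9).

**Step 2: truncation.** For a fixed path $z$, let $B_z$ be the set of times at which it is in a sparse box. A union bound over sites gives

$$
\mathbb P'(B\subset B_z)\le\bigl(R^2e^{-c\sqrt\lambda/w(B)}\bigr)^{|B|}.
$$

Put $K=\lceil\lambda^2\rceil$ and $L=\lceil\lambda^5\rceil$. Let $\mathcal G_z$ be the event that every interval of $L$ consecutive times contains fewer than $K$ elements of $B_z$. A set of $K$ times has $w\le C\log\lambda$, and $\log T=O(\lambda^2)$. Hence

$$
\mathbb P'(\mathcal G_z^c)\le TL^K\bigl(R^2e^{-c\sqrt\lambda/\log\lambda}\bigr)^K\to0.\tag{10}
$$

On $\mathcal G_z$, every $B\subset B_z$ has $w(B)\le C\log K+CK(\log T)/L\le C\log\lambda$. So for large $\lambda$ and every $B$,

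$$
\mathbb P'(B\subset B_z,\ \mathcal G_z)\le\epsilon_\lambda^{|B|},\qquad\epsilon_\lambda=e^{-\lambda^{1/3}}.\tag{11}
$$

**Step 3: moments.** Put $L_z=\prod_t(1+\chi_t(z_t))$, define $\tilde L_z$ likewise from $\tilde\chi$, and let $Z^*=\mathbf E[\tilde L_z1_{\mathcal G_z}]$. The density $\tilde L_z$ defines an admissible law. Therefore (10) gives $\mathbb E|Z(\tilde\chi)-Z^*|\to0$.

Let $\Gamma=\operatorname{Cov}\chi_t$. The conditional covariance of $\tilde\chi_t$ with $\chi_t$, given $\mathcal F_t$, is $\Gamma$ on every box. On a sparse box this is because exchangeability gives $\mathbb E[\xi_t^{(1)}\mid\text{landing counts}]=\chi_t$. Hence

$$
\rho_t=\frac{(1+\tilde\chi_t(z_t))(1+\chi_t(z_t'))}{1+\Gamma(z_t,z_t')}
$$

defines an admissible law. By (10),

$$
\mathbb E[Z^*Z(\chi)]=(1-o(1))\,\mathbb EZ(\chi)^2\to\Theta(\tau^+).
$$

For the second moment of $Z^*$, let $\mathcal C$ be the set of times at which $z$ and $z'$ share a box. Let $w_t$ be the conditional mean of $(1+\tilde\chi_t(z_t))(1+\tilde\chi_t(z_t'))$ given $\mathcal F_t$. It equals $1+\Gamma(z_t,z_t')$, except for $t\in\mathcal C\cap B_z$, where it equals $1+J(z_t,z_t')$.

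Thus $w_t$ is either zero or bounded below, and it exceeds $1+\Gamma$ by at most a constant factor $C_2>1$. Dividing the product by $w_t$ gives an admissible law, if we take $\rho_t=1$ when $w_t=0$. Consequently

$$
\mathbb E[\tilde L_z\tilde L_{z'}1_{\mathcal G_z}]\le\prod_t(1+\Gamma(z_t,z_t'))\ \mathbb E'\bigl[C_2^{|\mathcal C\cap B_z|}1_{\mathcal G_z}\bigr].
$$

Expand $C_2^{|\mathcal C\cap B_z|}=\sum_{B\subset\mathcal C\cap B_z}(C_2-1)^{|B|}$. By (11), the last expectation is at most $(1+C_2\epsilon_\lambda)^{|\mathcal C|}$.

The box kernel $(1+\Gamma)(1+C_2\epsilon_\lambda)-1$ satisfies the hypotheses of Lemma 4 with $M=\Pi^+$. So $\limsup\mathbb E(Z^*)^2\le\Theta(\tau^+)$. Together with the cross moment, this gives $\mathbb E(Z^*-Z(\chi))^2\to0$. ∎

### A.7 Proof of Proposition 8

Choose $\varepsilon>0$ with $\tau_{\Pi^-+2\varepsilon J}<1$, and put $\bar\Gamma=(\Pi^-+2\varepsilon J)/\lambda$. For a matrix $H$ write $H[f]=\sum_{z,z'}f(z)H(z,z')f(z')$, and let $\circ$ denote the entrywise product. Define backward in time

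$$
H_T\equiv1,\qquad K_t=AH_{t+1}A^{\mathsf T},\qquad H_t=K_t+\bar\Gamma\circ K_t .
$$

All these matrices are positive semidefinite, by Schur's product theorem. By Lemma 4, $H_{T_0}[\alpha_{T_0}]$ is bounded.

Let $\alpha_t$ and $\alpha_t^0$ solve (1) with inputs $\zeta^{\rm loc}$ and $\zeta^0$. Put $\Delta_t=\alpha_t-\alpha_t^0$ and $e_t=\zeta_t^{\rm loc}-\zeta_t^0$. Then

$$
\Delta_{t+1}=(\Delta_t+\Delta_t\zeta^{\rm loc}_t+\alpha_t^0e_t)A .
$$

Given $\mathcal F_t$, both $\zeta^{\rm loc}_t$ and $e_t$ are centered and independent over boxes. For large $\lambda$ we have $(1+\varepsilon)\operatorname{Cov}(\zeta^{\rm loc}_t\mid\mathcal F_t)\le\bar\Gamma$. Therefore

$$
\mathbb EH_{t+1}[\Delta_{t+1}]\le\mathbb EH_t[\Delta_t]+(1+\varepsilon^{-1})\,\mathbb E\bigl(\operatorname{Cov}(e_t\mid\mathcal F_t)\circ K_t\bigr)[\alpha_t^0].\tag{12}
$$

At a site of a regular box, $\bar N_t/\lambda-\xi_t^{(m)}$ has conditional covariance

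$$
\bigl(m(\lambda^{-1}-m^{-1})^2+(\eta_t-m)\lambda^{-2}\bigr)J=O(\lambda^{-5/4})J .
$$

On each box, then, $\operatorname{Cov}(e_t\mid\mathcal F_t)\le\vartheta J/\lambda$, where $\vartheta=O(\lambda^{-1/4})$ if the box is regular and $\vartheta=O(1)$ otherwise. A given box is irregular with probability $o(1)$. So $\vartheta\to0$ in every $L^r$ with $r<\infty$, uniformly in the box and the time.

The form $(J\circ K_t)[\alpha_t^0]$ is a sum of squares of linear forms, each involving $\alpha_t^0$ at a single site. Lemma 5 applies to each of these linear forms. By Hölder's inequality, the last term of (12) is at most

$$
o(1)\,\lambda^{-1}\,\mathbb E(J\circ K_t)[\bar\alpha_t],
$$

where $\bar\alpha$ solves (1) with Gaussian input of covariance $(\Pi^-+\varepsilon J)/\lambda$. For that input,

$$
\varepsilon\lambda^{-1}\,\mathbb E(J\circ K_t)[\bar\alpha_t]=\mathbb EH_t[\bar\alpha_t]-\mathbb EH_{t+1}[\bar\alpha_{t+1}].
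$$

The right side telescopes to at most $H_{T_0}[\alpha_{T_0}]$. Summing (12) from $\Delta_{T_0}=0$ gives $\mathbb E(\sum_z\Delta_T(z))^2\to0$. ∎

### A.8 Proof of Theorem 3

The argument is in the spirit of the low-degree method (Kunisky *et al.* 2019). The distractors' paths on $[T_0,T]$ form a Poisson process with intensity $\lambda\mu$. Under $\mu$, the point $X_{T_0}$ has counting measure and the steps are independent with law $p$. Write $N(u)$ for the sum of $u$ over these paths.

We use standard facts about the multiple Wiener–Itô integrals $I_n$ (Last and Penrose 2017, Chapters 12 and 18). Integrals of different orders are orthogonal. We have $\operatorname{Var}I_n(f)\le n!\lambda^n\|f\|^2$, with equality for symmetric $f$. Adding a path $z$ changes the mean of $I_n(f)$ by $f(z)$ if $n=1$, and by zero if $n\ge2$.

**Linear statistics.** Use labels $t\in\{*\}\cup I$, with $*$ first. Let $\mathcal K_*=\ell^2(\mathbb Z^2)$, viewed as functions of $X_{T_0}$. For $t\in I$ let $\mathcal K_t=J\mathcal H$, viewed as functions of $z_t$. Put $\mathcal K=\bigoplus\mathcal K_t$.

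Successive conditioning on the steps writes any finitely supported function of one state $z_t$ as a finitely supported element of $\mathcal K$. For $1\{X_t=x\}$, the components with labels in $I$ are combinations of the $\psi_y$.

For each $j$, pointwise multiplication defines a contraction

$$
\bigoplus_{t_1<\dots<t_j}\mathcal K_{t_1}\otimes\dots\otimes\mathcal K_{t_j}\longrightarrow L^2(\mu).\tag{13}
$$

Indeed, terms with different last labels are orthogonal. For a fixed last label $t\in I$, write the function as $\sum_{x,v}1\{z_t=(x,v)\}H_{x,v}$, where $H_{x,v}$ involves only earlier labels. Its squared norm is at most $\sum_{x,v}p(v)\|H_{x,v}\|^2_{L^2(\mu)}$, and induction on $j$ applies.

**A basis for polynomials.** For finitely supported $u_i\in\mathcal K_{t_i}$ define

$$
[u_1,\dots,u_k]=\sum_{\mathcal P}I_{|\mathcal P|}\Bigl(\bigotimes_{\beta\in\mathcal P}\prod_{i\in\beta}u_i\Bigr).\tag{14}
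$$

The sum is over partitions of $\{1,\dots,k\}$ in which no block repeats a label. A block containing a label in $I$ has $\mu$-integral zero. So the compensation in $I_{|\mathcal P|}$ affects only singletons labeled $*$.

Apart from these compensation terms, which have lower degree, (14) is the sum of $\prod u_i$ over assignments of dots to factors in which equal labels receive distinct dots. By inclusion–exclusion, it equals $\prod N(u_i)$ plus a polynomial of lower degree in statistics $N(u)$, $u\in\mathcal K$.

Induction on the degree now writes any polynomial $F$ of degree at most $D$ as

$$
F=\mathbb EF+\sum_{k=1}^D[G_k],
$$

with symmetric tensors $G_k\in\mathcal K^{\otimes k}$. The tensor $G_D$ represents the degree-$D$ part of $F$.

**The variance.** The partition into singletons contributes $I_k(G_k)$. By (13), every other partition contributes a term of $L^2$ norm at most $C_D\lambda^{(k-1)/2}\|G_k\|$. Uniformly in $F$, therefore,

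$$
\operatorname{Var}_0F=(1+O(\lambda^{-1/2}))\sum_kk!\,\lambda^k\|G_k\|^2 .
$$

**The mean.** Only the one-block partition responds to the target. Let $q_{\mathbf t}$ be the joint density of the target's states at the labels $\mathbf t=(t_1<\dots<t_k)$, projected onto $\bigotimes_i\mathcal K_{t_i}$. Then

$$
\mathbb E_1F-\mathbb E_0F=\sum_kk!\sum_{\mathbf t}\langle G_k^{\mathbf t},q_{\mathbf t}\rangle .
$$

Since $\|G_k\|^2\ge k!\sum_{\mathbf t}\|G_k^{\mathbf t}\|^2$, the Cauchy–Schwarz inequality gives

$$
d'(F)^2\le(1+o(1))\sum_{k=1}^D\lambda^{-k}\sum_{\mathbf t}\|q_{\mathbf t}\|^2.\tag{15}
$$

If all labels lie in $I$, then $\|q_{\mathbf t}\|^2=\mathbf E^{\otimes2}\prod_iJ(z_{t_i},z'_{t_i})$. These terms sum to the order-$k$ term of Lemma 4 with $\Gamma=J/\lambda$.

A label $*$ replaces one factor $J/\lambda$ by $\lambda^{-1}1\{X_{T_0}=X'_{T_0}\}$. Condition at time $T_0$ and use (7), which is uniform in the starting pair. These terms total $O(1/\lambda)$. Since $m_j([a,1])=1-a$ for $j\ge1$, the bound for general $D$ follows.

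**Degree two.** When $D=2$, the components $G_2^{st}$ with $s,t\in I$ lie in the range of $\Pi\otimes\Pi$, and hence in that of $\Pi^+\otimes\Pi^+$. We may replace $q_{st}$ in (15) by $(\Pi^+\otimes\Pi^+)q_{st}$. Lemma 4 then gives $\limsup(d'_2)^2\le(1-a)\tau^+$.

Conversely, take $G_1=0$ and $G_2^{st}=(\Pi^-\otimes\Pi^-)q_{st}$ for $s<t$ in $I$. Extend $G_2$ symmetrically and set its other components to zero. Then

$$
[G_2]=2\sum_{s<t}\langle G_2^{st},\bar N_s\otimes\bar N_t\rangle,
$$

which is a quadratic polynomial in the frames by (2). Equality holds in the Cauchy–Schwarz step, so $d'([G_2])^2\to(1-a)\tau^-$. Let $R\to\infty$ and apply Lemma 2. ∎

## References

Arias-Castro, E., Candès, E.J., Helgason, H., and Zeitouni, O. 2008. Searching for a trail of evidence in a maze. *Ann. Statist.* **36**, 1726–1757.

Barlow, H., and Tripathy, S.P. 1997. Correspondence noise and signal pooling in the detection of coherent visual motion. *J. Neurosci.* **17**, 7954–7966.

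Burgi, P.-Y., Yuille, A.L., and Grzywacz, N.M. 2000. Probabilistic motion estimation based on temporal coherence. *Neural Comput.* **12**, 1839–1867. arXiv:1201.1216.

Caravenna, F., Sun, R., and Zygouras, N. 2017. Universality in marginally relevant disordered systems. *Ann. Appl. Probab.* **27**, 3050–3112.

Caravenna, F., Sun, R., and Zygouras, N. 2020. The two-dimensional KPZ equation in the entire subcritical regime. *Ann. Probab.* **48**, 1086–1127.

Chatterjee, S., and Zeitouni, O. 2018. Thresholds for detecting an anomalous path from noisy environments. *Ann. Appl. Probab.* **28**. arXiv:1704.05991.

Cosco, C., and Donadini, A. 2024. On the central limit theorem for the log-partition function of 2D directed polymers. arXiv:2402.14647.

Drewitz, A., Gärtner, J., Ramírez, A.F., and Sun, R. 2012. Survival probability of a random walk among a Poisson system of moving traps. In *Probability in Complex Physical Systems*. Springer.

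Holst, L. 1981. Some conditional limit theorems in exponential families. *Ann. Probab.* **9**, 818–830.

Kim, S.W.P., and Lamacraft, A. 2024. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263.

Kunisky, D., Wein, A.S., and Bandeira, A.S. 2019. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Last, G., and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Lu, H., and Yuille, A.L. 2005. Ideal observers for detecting motion: correspondence noise. *Adv. Neural Inf. Process. Syst.* **18**.

McCulloch, E., and Nahum, A. 2026. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* **171**, 295–341.

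Shen, H., Song, J., Sun, R., and Xu, L. 2020. Scaling limit of a directed polymer among a Poisson field of independent walks. arXiv:2003.12945.

Simon, B. 1976. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Phys.* **97**, 279–288.

Verghese, P., Watamaniuk, S.N.J., McKee, S.P., and Grzywacz, N.M. 1999. Local motion detectors cannot account for the detectability of an extended trajectory in noise. *Vision Res.* **39**, 19–30.

Watamaniuk, S.N.J., and McKee, S.P. 1995. Seeing motion behind occluders. *Nature* **377**, 729–730.

Watamaniuk, S.N.J., McKee, S.P., and Grzywacz, N.M. 1995. Detecting a trajectory embedded in random-direction motion noise. *Vision Res.* **35**, 65–77.

Yuille, A.L., and Coughlan, J.M. 2000. Fundamental limits of Bayesian inference: order parameters and phase transitions for road tracking. *IEEE Trans. Pattern Anal. Mach. Intell.* **22**, 160–173.
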